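\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Wide Bayesian networks: the limit of full-covariance variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In wide fully-connected networks with odd activations, mean-field Gaussian variational inference is known to return the prior. We determine what happens when the Gaussian may have an arbitrary covariance across all the weights. For a class of architectures that includes fully-connected, convolutional and residual networks, variational inference fits only the part of the output that is quadratic in the weights. In regression, the predictive mean is asymptotically a ridge estimate on a bounded number of features fixed by the architecture, and the predictive covariance differs from the prior one in at most one direction. For a fully-connected network with normalised inputs and any Lipschitz activation, the mean is affine with one hidden layer and constant with two or more. The proof rests on a Gaussian approximation of the output at width $n$, with error of order $(1+\KL)/\sqrt n$, which is optimal. It follows that neither tempering by a factor $o(\sqrt n)$ nor mixing $\exp(o(\sqrt n))$ Gaussians lets the network learn anything beyond these features.
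\end{abstract}

\noindent\textbf{Keywords:} Infinite width; Bayesian neural networks; Variational inference; Permutation symmetry.

\section{Introduction}

Under the usual Gaussian prior, a neural network tends to a Gaussian process as its layers grow \citep{neal,matthews,yang}, and its posterior predictions tend to those of that process \citep{hron20}. Exact Bayesian inference is therefore well behaved at large width. In practice the posterior on the weights has to be approximated, and a standard choice is the Gaussian closest to it in Kullback-Leibler divergence \citep{hinton,blundell}.

The best understood case is the \emph{mean-field} one, where the covariance is diagonal. With two or more hidden layers, this family can represent essentially any predictive mean and variance \citep{foong}. Its optimal element is nevertheless poor. Extending \citet{coker21}, \citet{coker22} proved that, for fully-connected regression networks with an odd activation, the optimal mean-field predictions converge to those of the prior. They also showed that this can fail for other activations, such as the ReLU. More recently, \citet{zhang} studied how tempering changes the mean-field limit of a shallow linear network.

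The natural remedy is to let the weights be correlated, and much work has gone into Gaussian approximations with full, Kronecker or low-rank covariance \citep{barber,louizos,mishkin}. The experiments of \citet{ober} point in particular to the dependence between layers. The existing theory does not say whether a Gaussian can supply this dependence, since the argument of \citet{coker22} starts by factorising an expectation across layers. To the best of our knowledge, it has remained open whether full-covariance Gaussian inference learns from the data in a wide network, and what its limit is.

Here we answer both questions. Gaussian variational inference sees only the projection of the network's output on the polynomials of degree two in the weights, and leaves the remainder with its prior law. As a function of the input, this projection lies in a space of bounded dimension that does not depend on the data. The dimension is at most three whenever the last hidden layer is dense. For a fully-connected network with at least two hidden layers and inputs of equal norm, the space contains only the constants. In that case the best Gaussian, among all covariance matrices, learns a global offset and nothing else.

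The main tool is a Gaussian limit for the output that holds uniformly over all Gaussian laws of the weights within divergence $o(\sqrt n)$ of the prior, where $n$ is the width. The error is linear in the divergence at every depth, and we show that this cannot be improved. In comparison, the mean-field bound of \citet{coker22} on the predictive mean grows as the power $(L+1)/2$ of the divergence, for $L$ hidden layers. The linear dependence lets us also treat tempered objectives and exponentially large mixtures.

Several ingredients have precedents. \citet{clerico} proved a Gaussian limit that is uniform on a ball of bounded divergence, for one hidden layer with independent weights, and used it to make a PAC-Bayesian objective explicit. We use their bound on the displacement of the weights, in a form that allows for correlations. For the prior of a fully-connected network, the rate $n^{-1/2}$ in Wasserstein distance is due to \citet{basteri}. \citet{kurle} and \citet{gelberg} related the failures of variational inference to the symmetries of the model. Symmetry enters our proof through the fact that alternating groups have no small representations, as in the theory of quasirandom groups \citep{gowers}.

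\section{Networks with Gaussian weights}

We study networks of width $n\ge 6$ with scalar output
\begin{equation}\label{eq:net}
F(x)=\frac{1}{\sqrt n}\,v\cdot\Phi(\omega;x)\,,
\end{equation}
where $v\in\R^n$ holds the readout weights and $\Phi(\omega;x)\in\R^n$ is the last hidden layer. The hidden weights $\omega\in\R^D$ consist of $p_1$ vectors in $\R^n$ and $p_2$ matrices of size $n\times n$, with $p_1$ and $p_2$ independent of $n$. The prior $P$ on $\theta=(\omega,v)$ is standard normal.

We describe the architecture in the manner of the tensor programs of \citet{yang}. Starting from the weight vectors and from $\one=(1,\dots,1)$, the layer $\Phi$ is computed by a finite list of operations, the same for all $n$, of the following kinds:
\begin{itemize}
\item map a vector $y$ to $Wy/\sqrt n$, where $W$ is a weight matrix;
\item apply a Lipschitz function $\R^k\to\R$ to $k$ vectors, coordinate by coordinate, or to $k$ scalars;
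\item form the scalar $y\cdot y'/n$ from two vectors, or multiply a vector by a scalar.
\end{itemize}
Weights can be reused. The Lipschitz functions can depend on $x$, which is how the input enters. For instance, a dense input layer $W^0x$, with $x\in\R^d$, is a linear combination of $d$ weight vectors. The class covers fully-connected, convolutional and residual networks with Lipschitz activations and hidden biases. It also allows pooling, layer normalisation with a positive stabilising constant and no trainable gain, and attention with logits scaled by $1/n$.

We fix a finite set $\X$ of inputs and view $F$ as a random vector in $\R^\X$. The letter $C$ denotes constants that can depend on the architecture and on $\X$, but never on $n$ or on the law of the weights. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm, and $\mathcal W_2$ for the 2-Wasserstein distance between the laws of two random vectors. Our approximation results use only the next two properties of the architecture.

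\begin{lemma}\label{lem:arch}
\emph{(Symmetry.)} For a permutation matrix $\pi$, let $U_\pi$ be the orthogonal map of $\R^D$ that sends each weight vector $w$ to $\pi w$ and each weight matrix $W$ to $\pi W\pi^\top$. Then $\Phi(U_\pi\omega;x)=\pi\Phi(\omega;x)$.

\emph{(Stability.)} There are an integer $k$ and an $n^{-1/2}$-Lipschitz function $\Lambda:\R^D\to[1,\infty)$, each of whose prior moments is bounded in $n$, such that for $x\in\X$
$$|\Phi(\omega;x)|\le C\sqrt n\,\Lambda(\omega)^k\,,\qquad|\Phi(\omega;x)-\Phi(\omega';x)|\le C\big(\Lambda(\omega)+\Lambda(\omega')\big)^k|\omega-\omega'|\,.$$
\end{lemma}

\begin{proof}
By induction along the list, $U_\pi$ permutes every vector by $\pi$ and leaves every scalar unchanged. This gives the symmetry.

Let $\Lambda$ be $1$ plus the largest of the numbers $|w|/\sqrt n$ and $\|W\|_\op/\sqrt n$. It is $n^{-1/2}$-Lipschitz. Its moments are bounded by Gaussian concentration, as $\E|w|\le\sqrt n$ and $\E\|W\|_\op\le2\sqrt n$. Now divide every vector and matrix by $\sqrt n$, and measure the matrices in operator norm. In these variables each operation is Lipschitz or bilinear, with constants and value at the origin bounded in $n$. By induction, each variable is bounded by $C\Lambda^k$ and has increments bounded by $C(\Lambda(\omega)+\Lambda(\omega'))^k|\omega-\omega'|/\sqrt n$, for some $k$ independent of $n$.
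\end{proof}

\subsection{The quadratic part of the network}

Let $u=\one/\sqrt n$. We define three quantities, all computed under the prior:
\begin{equation}\label{eq:aHK}
\begin{gathered}
a(x)=\E_P[\Phi_1(\omega;x)]\,;\qquad K(x,x')=\E_P[F(x)F(x')]\,;\\
H(x)=\frac1{\sqrt n}(\Id-uu^\top)\,\E_P[\Phi(\omega;x)\,\omega^\top]\in\R^{n\times D}\,.
\end{gathered}
\end{equation}
Up to an error $O(n^{-1/2})$ in $L^2(P)$, the orthogonal projection of $F(x)$ on the polynomials of degree at most two in $\theta$ is $a(x)\,u\cdot v+v^\top H(x)\,\omega$ (see Appendix~\ref{app:tools}). We call \emph{feature space} the linear span $\V$ of $a$ and of the entries of $H$, seen as functions of $x$. Although $H$ has $nD$ entries, this space is small.

We say that the last layer is \emph{dense} if $\Phi=\phi(Wy/\sqrt n+\beta b)$, where $\phi$ and $\beta\ge0$ are fixed and the weights $W$ and $b$ are not used in computing $y$. We say that the input layer is \emph{dense} if $\Phi$ depends on $x$, and on an $n\times d$ block of weights $W^0$, only through $W^0x$.

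\begin{proposition}[Features]\label{prop:features}
We always have $\dim\V\le1+p_1+3p_2$. Moreover:
\begin{enumerate}
\item[(i)] if the last layer is dense, then $\dim\V\le3$;
\item[(ii)] if the input layer is dense, every function in $\V$ is affine on each sphere $\{|x|=\rho\}$;
\item[(iii)] if both are dense, every function in $\V$ is constant on each such sphere;
\item[(iv)] for a fully-connected network with at least two hidden layers, an odd activation and no biases, $\V=\{0\}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:features}. Case (iii) includes all fully-connected networks with two or more hidden layers.

\subsection{Infinite-width limit}

Let $Q$ be any Gaussian law for $\theta$ with $\KL(Q\|P)<\infty$. By the Cholesky decomposition, we can realise it as
\begin{equation}\label{eq:chol}
\omega=\mu^\omega+T^\omega\xi\,;\qquad v=\mu^v+\Gamma\xi+T^v\zeta\,,
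\end{equation}
where $\xi\in\R^D$ and $\zeta\in\R^n$ are independent standard normal vectors, and $T^\omega$ and $T^v$ are lower triangular with positive diagonal. We denote by $\alpha$ and $\tau>0$ the mean and the standard deviation of $u\cdot v$ under $Q$. For an $n\times D$ matrix $S$, we write $\langle H,S\rangle$ for the function $x\mapsto\langle H(x),S\rangle$, which belongs to $\V$.

\begin{proposition}[Gaussian limit]\label{prop:limit}
For every Gaussian $Q$ with $\KL(Q\|P)\le n$, the output under $Q$ satisfies
$$\mathcal W_2\Big(F,\ \N\big(\alpha a+\langle H,\Gamma\rangle,\ K+(\tau^2-1)aa^\top\big)\Big)\le C\,\frac{1+\KL(Q\|P)}{\sqrt n}\,.$$
The same bound holds with $\Cov_Q(v,\omega)$ in place of $\Gamma$.
\end{proposition}

\begin{proof}[Sketch of the proof]
By stability, we can evaluate the hidden layer at the prior sample $\xi$ rather than at $\omega$. The difficult term is then the bilinear form $n^{-1/2}(\Phi(\xi;x)-a(x)\one)\cdot\Gamma\xi$, where $\Gamma$ is arbitrary and both factors depend on the same noise. After removing a rank-one part, we split $\Gamma$ into its average over the relabellings of the hidden units and a remainder. The average has small operator norm, so its contribution concentrates. The relabellings of the remainder spread over at least $n-1$ dimensions, so its contribution is small. The complete proof is in Appendices~\ref{app:bilinear} and~\ref{app:limit}.
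\end{proof}

In the approximating Gaussian, everything that depends on $Q$ lies along $\V$. Let $\Pi$ be the orthogonal projection of $\R^\X$ on the complement of the restriction of $\V$ to $\X$.

\begin{corollary}\label{cor:mix}
Let $Q$ be any mixture of $J$ Gaussians. For every 1-Lipschitz function $t:\R^\X\to[-1,1]$,
$$\big|\E_Q[t(\Pi F)]-\E_P[t(\Pi F)]\big|\le C\,\frac{1+\KL(Q\|P)+\log J}{\sqrt n}\,.$$
\end{corollary}

\begin{proof}
Write $Q=\sum_iq_iQ_i$. Since $q_iQ_i\le Q$, we have $\KL(Q_i\|Q)\le\log(1/q_i)$, and hence
$$\sum_iq_i\KL(Q_i\|P)=\KL(Q\|P)+\sum_iq_i\KL(Q_i\|Q)\le\KL(Q\|P)+\log J\,.$$
It is thus enough to treat $J=1$. If $\KL(Q\|P)>n$, the claim follows from $|t|\le1$. Otherwise we apply Proposition~\ref{prop:limit} to $Q$ and to $P$. In both cases $\Pi$ maps the approximating Gaussian to $\N(0,\Pi K\Pi)$.
\end{proof}

\section{Variational framework}

Suppose that $\X$ contains the training inputs, together with any test inputs of interest. Let $\ell:\R^\X\to\R$ be the negative log-likelihood of the observations, up to an additive constant. We assume that $\ell$ is convex and that $0\le\ell(f)\le C(1+|f|^2)$, as is the case for the Gaussian, logistic and probit likelihoods. The constants in statements involving $\ell$ can depend on it.

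The posterior has density proportional to $\exp(-\ell(F))$ with respect to $P$. Up to a constant, the divergence of a law $Q$ from the posterior equals
$$\mathcal L(Q)=\KL(Q\|P)+\E_Q[\ell(F)]\,.$$
We call a Gaussian $Q$ \emph{$\varepsilon$-optimal} if $\mathcal L(Q)\le\mathcal L(Q')+\varepsilon$ for every Gaussian $Q'$ on $\R^{D+n}$. No restriction is placed on the covariance.

Comparing with $Q'=P$ shows that any $1$-optimal Gaussian has $\KL(Q\|P)\le C$. Also, a convex function of quadratic growth has subgradients of linear growth, so that for any random vectors $Y$ and $Z$
\begin{equation}\label{eq:loss}
|\E\ell(Y)-\E\ell(Z)|\le C\big(1+\E|Y|^2+\E|Z|^2\big)^{1/2}\,\mathcal W_2(Y,Z)\,.
\end{equation}

\section{Variational inference in the Gaussian limit}

Proposition~\ref{prop:limit} expresses the likelihood term through $\alpha$, $\tau$ and $\Gamma$. The next lemma bounds the divergence from below in terms of the same quantities. Let $I(\alpha,\tau)=\frac12(\alpha^2+\tau^2-1)-\log\tau$ be the divergence of $\N(\alpha,\tau^2)$ from $\N(0,1)$, and let $Q^\omega$ and $P^\omega$ be the marginals of the hidden weights.

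\begin{lemma}\label{lem:kl}
In the representation \eqref{eq:chol}, let $\delta=(\omega-\xi,v-\zeta)$ and $S=(\Id-uu^\top)\Gamma$. Then
\begin{align}
2\KL(Q\|P)&\ge\E|\delta|^2=|\mu^\omega|^2+|\mu^v|^2+\|T^\omega-\Id\|_F^2+\|\Gamma\|_F^2+\|T^v-\Id\|_F^2\,;\label{eq:disp}\\
\KL(Q\|P)&\ge\KL(Q^\omega\|P^\omega)+I(\alpha,\tau)+\tfrac12\|S\|_F^2\,.\label{eq:kllow}
\end{align}
\end{lemma}

\begin{proof}
If $\mu$ is the mean of $Q$ and $T$ is its full Cholesky factor, then
$$2\KL(Q\|P)=|\mu|^2+\sum_{i\ne j}T_{ij}^2+\sum_i(T_{ii}^2-1-2\log T_{ii})\,.$$
As in the diagonal case \citep{clerico}, each term of the last sum is at least $(T_{ii}-1)^2$. This gives \eqref{eq:disp}, which is an instance of the transport inequality of \citet{talagrand}.

The same formula reads
$$2\KL(Q\|P)=2\KL(Q^\omega\|P^\omega)+|\mu^v|^2+\|\Gamma\|_F^2+2\KL\big(\N(0,T^vT^{v\top})\,\|\,\N(0,\Id)\big)\,.$$
Let $s=|T^{v\top}u|$. Projecting on $u$ shows that the last term is at least $s^2-1-2\log s$. We have $|\mu^v|\ge|\alpha|$, $\|\Gamma\|_F^2=\|S\|_F^2+|\Gamma^\top u|^2$ and $\tau^2=s^2+|\Gamma^\top u|^2$. In particular $\log s\le\log\tau$, and \eqref{eq:kllow} follows.
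\end{proof}

\subsection{The optimal Gaussian}

Let $G\sim\N(0,K-aa^\top)$ and $g\sim\N(0,1)$ be independent. For $r=(\alpha,\tau,S)\in\R\times(0,\infty)\times\R^{n\times D}$, define
$$Z_r=(\alpha+\tau g)\,a+\langle H,S\rangle+G\,;\qquad\mathcal F(r)=I(\alpha,\tau)+\tfrac12\|S\|_F^2+\E[\ell(Z_r)]\,.$$
The function $\mathcal F$ is 1-strongly convex and diverges as $\tau\to0$, so it has a unique minimiser $r_\star=(\alpha_\star,\tau_\star,S_\star)$. We can now state our main result.

\begin{proposition}[Variational limit]\label{prop:main}
For $n$ large enough and $\varepsilon\in[0,1]$, the output under any $\varepsilon$-optimal Gaussian $Q$ satisfies
$$\mathcal W_2\Big(F,\ \N\big(M_\star,\ K+(\tau_\star^2-1)aa^\top\big)\Big)\le C\big(n^{-1/4}+\sqrt\varepsilon\big)\,,$$
where $M_\star=\alpha_\star a+\langle H,S_\star\rangle\in\V$. Moreover, $\KL(Q^\omega\|P^\omega)\le\varepsilon+C/\sqrt n$.
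\end{proposition}

\begin{proof}
The quantities $a(x)$, $K(x,x)$ and $\|H(x)\|_F$ are bounded in $n$ (Appendix~\ref{app:tools}). So $\mathcal F(r_\star)\le\mathcal F(0,1,0)\le C$, and $r_\star$ is bounded. Since $u^\top H=0$, replacing $S$ by $(\Id-uu^\top)S$ does not change $Z_r$, and therefore $u^\top S_\star=0$.

Let $Q_\star$ be the Gaussian under which $\omega\sim P^\omega$ and
$$v\,|\,\omega\sim\N\big(\alpha_\star u+S_\star\omega,\ \Id+(\tau_\star^2-1)uu^\top\big)\,.$$
Its parameters $(\alpha,\tau,\Gamma)$ are $r_\star$, and $\KL(Q_\star\|P)=I(\alpha_\star,\tau_\star)+\frac12\|S_\star\|_F^2\le C$. By Proposition~\ref{prop:limit} and \eqref{eq:loss}, $\mathcal L(Q_\star)\le\mathcal F(r_\star)+C/\sqrt n$.

Now let $Q$ be $\varepsilon$-optimal, and let $r=(\alpha,\tau,S)$ be as in Lemma~\ref{lem:kl}. Since $\KL(Q\|P)\le C$, the point $r$ is bounded. As $\langle H,S\rangle=\langle H,\Gamma\rangle$, Proposition~\ref{prop:limit} gives $\mathcal W_2(F,Z_r)\le C/\sqrt n$. From \eqref{eq:loss} and \eqref{eq:kllow},
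$$\KL(Q^\omega\|P^\omega)+\mathcal F(r)\le\mathcal L(Q)+\frac C{\sqrt n}\le\mathcal F(r_\star)+\varepsilon+\frac{C'}{\sqrt n}\,.$$
Strong convexity gives $\mathcal F(r)\ge\mathcal F(r_\star)+\frac12|r-r_\star|^2$, where $S$ is measured in Frobenius norm. Both claims follow, because $\mathcal W_2(Z_r,Z_{r_\star})\le C|r-r_\star|$.
\end{proof}

For regression the limit has a closed form, in terms of the kernel of the quadratic part of the network,
$$K_{\mathrm q}(x,x')=a(x)a(x')+\langle H(x),H(x')\rangle\,.$$

\begin{corollary}\label{cor:reg}
Let $\ell(f)=|y-f(X)|^2/(2\sigma^2)$, with training inputs $X$ and responses $y$. Then
$$M_\star(x)=K_{\mathrm q}(x,X)\big(K_{\mathrm q}(X,X)+\sigma^2\Id\big)^{-1}y\,;\qquad\tau_\star^2=\frac{\sigma^2}{\sigma^2+|a(X)|^2}\,.$$
\end{corollary}

\begin{proof}
With $M=\alpha a+\langle H,S\rangle$, the function $2\mathcal F$ equals, up to a constant,
$$\Big(\alpha^2+\|S\|_F^2+\frac{|y-M(X)|^2}{\sigma^2}\Big)+\Big(\tau^2-\log\tau^2+\frac{\tau^2|a(X)|^2}{\sigma^2}\Big)\,.$$
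The first bracket is the ridge objective for the feature map $(a,H)$. The second is minimised at $\tau_\star$.
\end{proof}

The limit of the exact posterior has the same expression for the mean, with the whole kernel $K$ in place of $K_{\mathrm q}$ \citep{hron20}. The rank of $K_{\mathrm q}$ is at most $\dim\V$, however many observations there are. By Proposition~\ref{prop:features}, on normalised inputs a network with a dense input layer reduces to an affine model, and a deep fully-connected one to a constant. In case (iv) we have $a=0$ and $H=0$, so full-covariance inference returns the prior, for every likelihood considered here.

\subsection{Tempering, mixtures and moment matching}

Corollary~\ref{cor:mix} does not depend on how $Q$ is chosen, and it does not require $\X$ to contain the training inputs. Suppose that $\ell$ is a sum of $m$ non-negative terms with uniformly bounded prior expectations, and consider the tempered objective $\lambda\KL(Q\|P)+\E_Q[\ell]$. Any $Q$ that scores at least as well as the prior has $\KL(Q\|P)\le Cm/\lambda$. Hence, when we optimise over mixtures of $J$ Gaussians, the predictions modulo $\V$ on any fixed test set are asymptotically those of the prior, provided that
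$$m/\lambda+\log J=o(\sqrt n)\,.$$

Reversing the divergence does not help either. The optimal Gaussian is then the one with the mean and covariance of the posterior. It has the same second moments as the posterior and at least as much entropy. So its divergence from $P$ is at most that of the posterior, which is at most $\E_P[\ell]$, and Corollary~\ref{cor:mix} applies again.

\section{Optimality of the bounds}

We now show that the scale $\sqrt n$ is the correct one, both for the divergence and for the logarithm of the number of components. Let $\X=\{\pm x_1,\pm x_2\}$, with $x_1$ and $x_2$ orthonormal, and define the contrast
$$\mathcal D(f)=f(x_1)+f(-x_1)-f(x_2)-f(-x_2)\,.$$
It vanishes on affine functions, and hence on $\V$ for every fully-connected network.

\begin{proposition}\label{prop:sharp}
Consider a fully-connected ReLU network with $L\ge1$ hidden layers and no biases.
\begin{enumerate}
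\item[(i)] For every $B>0$ there is a Gaussian $Q$ with $\KL(Q\|P)\le\frac32B$ and $\E_Q[\mathcal D(F)]\ge2(2\pi)^{-L/2}B/\sqrt n$.
\item[(ii)] Let $L=1$ and $\gamma>0$. For all large $n$ there is a mixture $Q$ of $\lceil\exp(\gamma\sqrt n)\rceil$ Gaussians such that $\KL(Q\|P)$ and $\E_Q[\mathcal D(F)^2]$ are bounded in $n$, while $\E_Q[\mathcal D(F)]$ has a positive limit.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. Under the approximating Gaussian of Proposition~\ref{prop:limit}, the contrast has mean zero. So (i) shows that, at every depth, the error in that proposition has the right order over the whole range of divergences from $1$ to $n$. Under the prior, the contrast has mean zero and bounded variance. So (ii) shows that the conclusion of Corollary~\ref{cor:mix} is lost once $\log J$ is any positive multiple of $\sqrt n$.

\section{Conclusions and perspectives}

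We have identified the infinite-width limit of Gaussian variational inference with unrestricted covariance. Correlations between the weights let the network fit a bounded number of features, which for a deep fully-connected network on normalised inputs are all constant. The collapse found by \citet{coker22} thus persists without the independence assumption. By contrast, in regression it is asymptotically exact to keep the hidden weights at their prior and take the readout to be Gaussian \emph{conditionally} on them \citep{hron22}. There the conditional mean of the readout depends on the hidden activations, whereas a joint Gaussian forces it to be affine in the hidden weights.

Our analysis has some limits. It concerns a scalar output without output bias, under the standard prior scaling, and says nothing about scalings in which the exact posterior learns features. It does not constrain Gaussians whose divergence from the prior is of order $\sqrt n$ or larger, as a Laplace approximation may be. We do not know whether the rate $n^{-1/4}$ of Proposition~\ref{prop:main} is optimal. Lastly, we proved that the threshold for mixtures is attained only for one hidden layer, and deeper networks might need even more components.

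\appendix
\section{Omitted proofs}

\subsection{Preliminaries}\label{app:tools}

For a random vector $Y$ we write $\|Y\|_q=(\E|Y|^q)^{1/q}$. If $Y$ is Gaussian, centred or not, then $\|Y\|_q\le C_q\|Y\|_2$, with $C_q$ independent of the dimension. We use four other known facts. In the first two, $\xi$ is standard normal in $\R^D$, and the functions are locally Lipschitz with derivatives of polynomial growth.
\begin{enumerate}
\item[(F1)] The Gaussian Poincar\'e inequality: $\Var f(\xi)\le\E|\nabla f(\xi)|^2$.
\item[(F2)] For a vector field $h:\R^D\to\R^D$ \citep[Section~1.3]{nualart},
$$\|h(\xi)\cdot\xi-\operatorname{div}h(\xi)\|_2^2\le\E|h(\xi)|^2+\E\|\nabla h(\xi)\|_F^2\,.$$
\item[(F3)] For matrices of the same size, $\|(Y^\top Y)^{1/2}-(Z^\top Z)^{1/2}\|_F\le\sqrt2\,\|Y-Z\|_F$ \citep{araki}.
\item[(F4)] For $n\ge6$, every non-trivial irreducible complex representation of the alternating group $\mathfrak A_n$ has dimension at least $n-1$ \citep{james}. By complexification, so does every non-zero real representation with no non-zero invariant vector.
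\end{enumerate}

Let $\Psi(x)=\Phi(\xi;x)-a(x)\one$, and let $\nabla\Phi$ be the $n\times D$ Jacobian of $\Phi(\cdot\,;x)$ at $\xi$, which exists almost surely. We often omit $x$. By symmetry all the coordinates of $\Phi$ have the same prior mean, so that
\begin{equation}\label{eq:cov}
\E\Psi=0\,;\qquad\tfrac1n\E[\Psi(x)\cdot\Psi(x')]=K(x,x')-a(x)a(x')\,.
\end{equation}
In particular, $K-aa^\top$ is positive semi-definite. By stability, $a$ and $K$ are bounded in $n$, and so is each moment of $\|\nabla\Phi\|_\op$ and of $|\Psi|/\sqrt n$. Hence (F1) gives
\begin{equation}\label{eq:linear}
\|b\cdot\Psi\|_2\le C|b|\qquad\text{for every deterministic }b\in\R^n\,.
\end{equation}
Gaussian integration by parts gives $\E[\Phi\,\xi^\top]=\E[\nabla\Phi]$. As $H(x)$ has $n$ rows, we obtain
\begin{equation}\label{eq:H}
\|H(x)\|_\op\le C/\sqrt n\,;\qquad\|H(x)\|_F\le C\,.
\end{equation}
Finally, $F$ is linear in $v$, so its projection on the polynomials of degree at most two is $a\,u\cdot v+n^{-1/2}v^\top\E[\nabla\Phi]\,\omega$. This differs from $a\,u\cdot v+v^\top H\omega$ by a term of $L^2(P)$ norm $n^{-1/2}|\E[\nabla\Phi]^\top u|\le C/\sqrt n$.

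\subsection{Concentration of the bilinear term}\label{app:bilinear}

\begin{lemma}\label{lem:bilinear}
For a deterministic $n\times D$ matrix $\Gamma$, let $Y_\Gamma=\Psi\cdot\Gamma\xi$. Then
$$\big\|n^{-1/2}Y_\Gamma-\langle H,\Gamma\rangle\big\|_2\le C\|\Gamma\|_F/\sqrt n\,.$$
\end{lemma}

\begin{proof}
The vector field $h=\Gamma^\top\Psi$ has mean zero and divergence $\langle\Gamma,\nabla\Phi\rangle$, and $\|\nabla h\|_F\le\|\Gamma\|_F\|\nabla\Phi\|_\op$. By (F1), $\E|h|^2\le\E\|\nabla h\|_F^2$. So (F2) shows that, for every matrix $\Gamma$,
\begin{equation}\label{eq:div}
\|Y_\Gamma-\langle\Gamma,\nabla\Phi\rangle\|_2\le C\|\Gamma\|_F\,.
\end{equation}

The group $\mathfrak A_n$ acts orthogonally on $\R^{n\times D}$ by $\rho_\pi(\Gamma)=\pi\Gamma U_\pi^\top$. We write $\E_\pi$ for the uniform average over it. Let $S=(\Id-uu^\top)\Gamma$, and split $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$, where
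$$\Gamma_0=uu^\top\Gamma\,;\qquad\Gamma_1=\E_\pi[\rho_\pi(S)]\,;\qquad\Gamma_2=S-\Gamma_1\,.$$
Averaging is the orthogonal projection on the invariant matrices. Hence each part has Frobenius norm at most $\|\Gamma\|_F$, and $\Gamma_2$ is orthogonal to all the invariant matrices.

\emph{The rank-one part.} We have $|\langle\Gamma_0,\nabla\Phi\rangle|=|u^\top\nabla\Phi\,\Gamma^\top u|\le\|\nabla\Phi\|_\op\|\Gamma\|_F$. By \eqref{eq:div}, $\|Y_{\Gamma_0}\|_2\le C\|\Gamma\|_F$.

\emph{The invariant part.} The matrix $\Gamma_1\Gamma_1^\top$ commutes with every $\pi\in\mathfrak A_n$. As this group is transitive on ordered pairs of distinct indices, $\Gamma_1\Gamma_1^\top$ is a linear combination of $\Id$ and $uu^\top$. Since $u^\top\Gamma_1=0$, it is a multiple of $\Id-uu^\top$. Taking traces gives $\|\Gamma_1\|_\op^2=\|\Gamma_1\|_F^2/(n-1)$. Therefore
$$|\nabla Y_{\Gamma_1}|\le\|\nabla\Phi\|_\op|\Gamma_1\xi|+\frac{\|\Gamma\|_F}{\sqrt{n-1}}\,|\Psi|\,.$$
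By Cauchy-Schwarz and $\|\Gamma_1\xi\|_4\le C\|\Gamma\|_F$, the right-hand side has $L^2$ norm at most $C\|\Gamma\|_F$. So (F1) gives $\Var Y_{\Gamma_1}\le C\|\Gamma\|_F^2$.

\emph{The remainder.} Consider the operator $\Theta$ on $\R^{n\times D}$ defined by
$$\Theta(Z)=\E_\pi\big[\langle\rho_\pi(\Gamma_2),Z\rangle\,\rho_\pi(\Gamma_2)\big]\,.$$
It is positive semi-definite, has trace $\|\Gamma_2\|_F^2$, commutes with the action, and vanishes on the invariant matrices. An eigenspace with positive eigenvalue is thus a representation with no non-zero invariant vector. By (F4) it has dimension at least $n-1$, whence $\|\Theta\|_\op\le\|\Gamma\|_F^2/(n-1)$.

Differentiating the symmetry in Lemma~\ref{lem:arch} shows that the Jacobian at $U_\pi\xi$ is $\rho_\pi(\nabla\Phi)$. So the law of $\nabla\Phi$ is invariant under the action, and
$$\E\langle\Gamma_2,\nabla\Phi\rangle^2=\E\langle\nabla\Phi,\Theta(\nabla\Phi)\rangle\le\frac{\|\Gamma\|_F^2}{n-1}\,\E\|\nabla\Phi\|_F^2\le\frac{n\|\Gamma\|_F^2}{n-1}\,\E\|\nabla\Phi\|_\op^2\le C\|\Gamma\|_F^2\,.$$
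By \eqref{eq:div}, $\|Y_{\Gamma_2}\|_2\le C\|\Gamma\|_F$.

The last two steps show that $Y_S=Y_{\Gamma_1}+Y_{\Gamma_2}$ has variance at most $C\|\Gamma\|_F^2$. By \eqref{eq:aHK}, its mean is $\sqrt n\,\langle H,\Gamma\rangle$. As $Y_\Gamma=Y_{\Gamma_0}+Y_S$, the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Let $B=\KL(Q\|P)\le n$. We use the representation \eqref{eq:chol} and set $A=u\cdot v\sim\N(\alpha,\tau^2)$. For $x\in\X$, let $\Delta=\Phi(\omega;x)-\Phi(\xi;x)$. Since $\Phi(\omega;x)=a\one+\Psi+\Delta$, we have
\begin{equation}\label{eq:split}
F(x)=aA+\frac{\zeta\cdot\Psi}{\sqrt n}+\frac{Y_\Gamma}{\sqrt n}+\frac{(\mu^v+(T^v-\Id)\zeta)\cdot\Psi}{\sqrt n}+\frac{\zeta\cdot\Delta}{\sqrt n}+\frac{(v-\zeta)\cdot\Delta}{\sqrt n}\,.
\end{equation}

\emph{The error terms.} By \eqref{eq:disp}, $\|\delta\|_q\le C_q\sqrt B$ for every $q$. As $\Lambda(\omega)\le\Lambda(\xi)+|\delta|/\sqrt n$ and $B\le n$, each moment of $\Lambda(\omega)$ is bounded. Stability and H\"older's inequality then give $\|\Delta\|_4\le C\sqrt B$.

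The last term of \eqref{eq:split} therefore has $L^2$ norm at most $CB/\sqrt n$. The vector $\Delta$ is a function of $\xi$, and so is independent of $\zeta$. Hence the fifth term has norm $\|\Delta\|_2/\sqrt n\le C\sqrt{B/n}$. Conditioning on $\zeta$ and using \eqref{eq:linear} and \eqref{eq:disp} gives the same bound for the fourth term. For the third term we use Lemma~\ref{lem:bilinear}, with $\|\Gamma\|_F^2\le2B$.

From now on, let $\Psi$ denote the matrix with columns $\Psi(x)$, $x\in\X$. We have shown that
\begin{equation}\label{eq:reduced}
\big\|F-aA-\langle H,\Gamma\rangle-n^{-1/2}\Psi^\top\zeta\big\|_2\le C(1+B)/\sqrt n\,.
\end{equation}

\emph{Decoupling from $A$.} The variable $A$ is a function of $\xi$ and of $b\cdot\zeta$, where $b$ is the unit vector along $T^{v\top}u$. Take a fresh standard normal $g'$ and let $\zeta'=\zeta+(g'-b\cdot\zeta)\,b$. Then $\zeta'$ is standard normal and independent of $(\xi,A)$. By \eqref{eq:linear},
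$$\|\Psi^\top(\zeta-\zeta')\|_2=\sqrt2\,\|\Psi^\top b\|_2\le C\,.$$
So \eqref{eq:reduced} remains true with $\zeta'$ in place of $\zeta$.

\emph{The Gaussian term.} Let $R=(\Psi^\top\Psi/n)^{1/2}$. The pair $(A,n^{-1/2}\Psi^\top\zeta')$ has the same law as $(A,R\eta)$, where $\eta$ is standard normal in $\R^\X$ and independent of $(\xi,A)$. By (F3) and stability, each entry of $R$ is a locally Lipschitz function of $\xi$, with gradient of norm at most $C\Lambda(\xi)^k/\sqrt n$. Writing $\bar R=\E R$, we get from (F1) that
$$\E\|R-\bar R\|_F^2\le C/n\,.$$
By \eqref{eq:cov}, $K-aa^\top=\E[R^2]=\bar R^2+\E[(R-\bar R)^2]$. Let $\eta'$ be a centred Gaussian vector with covariance $\E[(R-\bar R)^2]$, independent of everything else, and put $G=\bar R\eta+\eta'$. Then $G\sim\N(0,K-aa^\top)$ is independent of $A$, and
$$\|R\eta-G\|_2^2=2\,\E\|R-\bar R\|_F^2\le C/n\,.$$

By the triangle inequality, $\mathcal W_2(F,\,aA+\langle H,\Gamma\rangle+G)\le C(1+B)/\sqrt n$. The second vector is Gaussian, with the mean and covariance in the statement. This proves the first claim.

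For the second claim, note that $\Cov_Q(v,\omega)=\Gamma\,T^{\omega\top}$. By \eqref{eq:H} and \eqref{eq:disp},
$$\big|\langle H(x),\Cov_Q(v,\omega)-\Gamma\rangle\big|\le\|H(x)\|_\op\|\Gamma\|_F\|T^\omega-\Id\|_F\le CB/\sqrt n\,.$$
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:features}}\label{app:features}

All expectations are under the prior. The factor $\Id-uu^\top$ in \eqref{eq:aHK} annihilates any array that does not depend on the index $j$ of the hidden unit.

For a weight vector $w$, symmetry shows that $\E[\Phi_jw_i]$ depends on the indices only through whether $i=j$. Such arrays form a space of dimension two, which contains the constant arrays. So $w$ contributes at most one dimension to $\V$. For a weight matrix $W$, the array $\E[\Phi_jW_{ik}]$ depends only on the pattern of equalities among $j,i,k$. There are five patterns, and the arrays not depending on $j$ form a subspace of dimension two. So $W$ contributes at most three dimensions. Counting $a$ as well gives the general bound.

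(i) Conditionally on the weights other than $W$ and $b$, the coordinates of $\Phi$ are identically distributed. The columns of $H$ that correspond to those weights are therefore zero. By independence, $\E[\Phi_jb_i]$ and $\E[\Phi_jW_{ik}]$ vanish for $i\ne j$. For $i=j$ they equal $\E[\Phi_1b_1]$ and $\E[\Phi_1W_{1k}]$. The latter does not depend on $k$, because $y$ has exchangeable coordinates and is independent of $(W,b)$. Hence $\V$ is spanned by $a$, $\E[\Phi_1b_1]$ and $\E[\Phi_1W_{11}]$.

(ii) Write $\Phi=\widetilde\Phi(h,\omega')$, where $h=W^0x$ and $\omega'$ collects the other weights. On the sphere $\{|x|=\rho\}$, with $\rho>0$, the law of $(h,\omega')$ does not depend on $x$. So $a$ and the columns of $H$ that correspond to $\omega'$ are constant there. Since $\E[W^0\,|\,h,\omega']=hx^\top/\rho^2$, we have
$$\E[\Phi_jW^0_{ik}]=\frac{x_k}{\rho^2}\,\E[\widetilde\Phi_j(h,\omega')\,h_i]\,,$$
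which is linear in $x$ on the sphere.

(iii) By the proof of (i), the columns of $H$ that correspond to $W^0$ vanish. By the proof of (ii), all the other features are constant on each sphere.

(iv) Changing the sign of $W^0$ preserves the prior, changes the sign of $\Phi$, and leaves the last weight matrix $W$ untouched. So $a$ and $\E[\Phi_1W_{11}]$ are zero. In the absence of biases, these span $\V$ by the proof of (i).\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

The hidden layers are $\Phi^1=\phi(W^0x)$ and $\Phi^{l+1}=\phi(W^l\Phi^l/\sqrt n)$, where $\phi$ is the ReLU and $\Phi=\Phi^L$. By rotation invariance, we can take $x_1$ and $x_2$ to be the first two basis vectors.

(i) Let $c_l$ be the prior mean of a coordinate of $\Phi^l$ at a unit input. We have $c_1=(2\pi)^{-1/2}$ and
$$c_{l+1}=(2\pi)^{-1/2}\,\E|\Phi^l|/\sqrt n\ge(2\pi)^{-1/2}c_l\,,$$
because $|\Phi^l|/\sqrt n$ is at least the average of the coordinates of $\Phi^l$. Thus $c_L\ge(2\pi)^{-L/2}$.

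Let $s=\sqrt{B/n}$. Define $Q$ by giving $v$ the mean $\sqrt B\,u$ and multiplying the first column of $W^0$ by $1+s$, leaving the prior otherwise unchanged. Then
$$\KL(Q\|P)=\frac B2+\frac n2\big((1+s)^2-1-2\log(1+s)\big)\le\frac B2+ns^2=\frac32B\,.$$
By positive homogeneity, $\E_Q[F(\pm x_1)]=\sqrt B\,(1+s)\,c_L$ and $\E_Q[F(\pm x_2)]=\sqrt B\,c_L$. Hence $\E_Q[\mathcal D(F)]=2c_LB/\sqrt n$.

(ii) We use a second-moment version of the soft covering argument of \citet{wyner}. For $L=1$,
$$\mathcal D(F)=\frac1{\sqrt n}\sum_{j=1}^nv_j\big(|W^0_{j1}|-|W^0_{j2}|\big)\,.$$
Let $k=\lfloor\gamma\sqrt n/2\rfloor$, which is at most $n$ for large $n$. For a set $E$ of $k$ hidden units, let $Q_E$ be the prior with $v_j$ and $W^0_{j1}$ shifted by $1$ for all $j\in E$. Under $Q_E$ the summands above are independent with bounded variance, so $\mathcal D(F)$ has bounded variance. With $g\sim\N(0,1)$, its mean is
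$$\frac k{\sqrt n}\big(\E|1+g|-\E|g|\big)\,,$$
which does not depend on $E$ and has a positive limit. The claims on $\mathcal D(F)$ therefore hold for any mixture of the $Q_E$.

Let $J=\lceil\exp(\gamma\sqrt n)\rceil\ge\exp(2k)$. Draw $J$ independent uniform sets of size $k$, and let $Q$ be the uniform mixture of the corresponding Gaussians. For any two sets,
$$\E_P\Big[\frac{\mathrm dQ_E}{\mathrm dP}\,\frac{\mathrm dQ_{E'}}{\mathrm dP}\Big]=\exp(2|E\cap E'|)\le\prod_{j\in E}\big(1+7\cdot\mathbb I\{j\in E'\}\big)\,.$$
A uniform set $E'$ contains $i$ given units with probability at most $(k/n)^i$. Expanding the product, its mean over $E'$ is at most $(1+7k/n)^k\le\exp(2\gamma^2)$. On average over the $J$ sets, $\E_P[(\mathrm dQ/\mathrm dP)^2]$ is thus at most
$$\exp(2k)/J+\exp(2\gamma^2)\le1+\exp(2\gamma^2)\,.$$
Some choice of the sets satisfies this bound. For that choice, Jensen's inequality gives $\KL(Q\|P)\le\log\E_P[(\mathrm dQ/\mathrm dP)^2]\le\log(1+\exp(2\gamma^2))$.\qed

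\end{document}
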